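# Two-Layer Networks Converge to a Ridgelet Spectrum in the Joint Limit: Convex Losses, Trained Hidden Parameters and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda, Ishikawa and Ikeda (2021) showed that ridge regression with a two-layer network produces a ridgelet spectrum. In their theorem the width $d$, the sample size $N$ and the volume $V$ of the parameter domain tend to infinity one after another, and the hidden parameters are assumed to become uniformly distributed. We let the three quantities grow together, allow any smooth convex loss and noisy labels, and train the hidden parameters at an inverse temperature $\vartheta$. If $V/d\to0$ and both $V/N$ and $\vartheta V/d$ have finite limits, then the output weights converge in norm to a ridgelet spectrum $R[g]$, and the hidden parameters acquire the density $\exp(\mathrm{const}\cdot R[g]^2)$. We identify $g$ in all these regimes. For noiseless ridge regression, the hypothesis and the conclusion of the earlier theorem hold together in the joint limit if and only if $V/N+(1+\vartheta)V/d\to0$. We also give a non-asymptotic error bound for random features.

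## 1 INTRODUCTION

Knowing that training reaches a small risk says little about where the parameters of a network end up. Ridgelet analysis (Murata, 1996; Candès, 1998) offers a candidate answer, since it assigns to each function an explicit parameter distribution that represents it.

Sonoda, Ishikawa and Ikeda (2021), cited below as [SII], connected this candidate with learning. They consider ridge regression with penalty $\beta$, target $f$ and input density $p$. The network has $d$ neurons $\sigma(a\cdot x-b)$ with $|a|_\infty\le A$. Their Theorems 3.3 and 3.4 state that the parameter distribution converges weakly to $R[pf/(\beta+p)]$ as first $d\to\infty$, then $N\to\infty$, and finally $A\to\infty$. Their Assumption 3.2 requires the hidden parameters to become uniformly distributed.

This leaves three questions. How must $d$, $N$ and $A$ compare in a finite network? Do trained hidden parameters satisfy the assumption, and what happens if they do not? Is there a similar limit for other losses, as conjectured in [SII, Section 6]?

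In this study, we answer these questions. The contributions are as follows.

- **Joint limit.** For every smooth convex loss, the output weights converge in norm to a ridgelet spectrum (Theorem 3.6). This includes the critical sample size $N\asymp A^m$, at which the empirical problem no longer approximates the population problem.
- **Trained hidden parameters.** Their limiting distribution is derived instead of assumed. At the critical temperature it is not uniform, and neurons gather where the spectrum is large.
- **Rate.** For random features, the mean squared error is at most an explicit bias plus $O(A^m/N+A^m/d)$ (Theorem 3.7). In particular, the width need not exceed the sample size.
- **Sharpness.** For ridge regression, we give a necessary and sufficient condition for the limit of [SII] (Theorem 4.2). Global minimizers over all parameters do not satisfy it.

Section 2 prepares the harmonic analysis. Section 3 states the main results, and Section 4 specializes them to the square loss. Sections 5 and 6 discuss earlier work and limitations. The appendices contain the proofs.

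**Notations.** Let $\mathbb T=\mathbb R/T\mathbb Z$, $\omega_n=2\pi n/T$, $\Theta=\mathbb R^m\times\mathbb T$ and $\Theta_A=[-A,A]^m\times\mathbb T$. The Lebesgue measure on $\Theta_A$ is $\mu_A$, and its mass is $V=(2A)^mT$. For $z=(a,b)$ we put $\sigma_z(x)=\sigma(a\cdot x-b)$.

We write $\widehat\sigma(n)=T^{-1}\int_{\mathbb T}\sigma(t)e^{-i\omega_nt}dt$ and $g^\sharp(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The cube $[-M/2,M/2)^m$ is $Q_M$. For a sample $x_1,\dots,x_N$ we put $\|h\|_N^2=N^{-1}\sum_ih(x_i)^2$, and we use the same norm on $\mathbb R^N$. Random measures on $\Theta$ converge *vaguely in probability* if their integrals against each $h\in C_c(\Theta)$ converge in probability.

## 2 RIDGELET TRANSFORM ON THE TORUS

### 2.1 Integral Representation and Ridgelet Transform

Throughout, we impose the admissibility condition of [SII].

**Assumption 2.1.** The activation $\sigma:\mathbb T\to\mathbb R$ is Borel, $|\sigma|\le B$ and $\widehat\sigma(0)=0$. The numbers $w_n=2T^{m+1}|\widehat\sigma(n)|^2/n^m$ satisfy $\sum_{n\ge1}w_n=1$.

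Periodized ReLU and tanh qualify after centering and scaling. For a finite measure $\lambda$ on $\Theta$, $\gamma\in L^2(\lambda)$ and $g\in L^1\cap L^2(\mathbb R^m)$, define
$$S_\lambda[\gamma](x)=\int\gamma(z)\sigma_z(x)\,d\lambda(z),\qquad R[g](z)=\int g(x)\sigma_z(x)\,dx .$$
We write $S_A$ for $S_{\mu_A}$. For $\gamma\in L^1(\Theta)$ we write $S[\gamma]=\int_\Theta\gamma\sigma_z\,dz$.

Parseval's identity in $b$, followed by the substitution $\xi=\omega_na$, gives
$$\int_{\Theta_A}\sigma_z(x)\sigma_z(x')\,dz=k_A(x-x'),\qquad k_A^\sharp=\sum_{n\ge1}w_n\mathbf 1_{[-\omega_nA,\omega_nA]^m}. \tag{1}$$
Hence $S_A[R[g]]=k_A*g$, where $0\le k_A^\sharp\le1$ and $k_A^\sharp=1$ on $[-\omega_1A,\omega_1A]^m$. Letting $A\to\infty$ recovers the Plancherel formula $\|R[g]\|_{L^2(\Theta)}=\|g\|_{L^2}$ of [SII]. We put $k_0:=k_1(0)=2^m\int_{\mathbb T}\sigma^2$.

### 2.2 Localization

Let $H_s$ be the real reproducing kernel Hilbert space of $k_s$. The two formulas in (1) give two feature maps for this kernel, so
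$$\|G\|_{H_s}^2=\min\big\{\|\gamma\|^2_{L^2(\mu_s)}:S_s[\gamma]=G\big\}=\min\Big\{\sum_n\|h_n\|_{L^2}^2:G=\sum_n\sqrt{w_n}\,h_n\Big\}, \tag{2}$$
where each $h_n^\sharp$ is supported in $[-\omega_ns,\omega_ns]^m$. In particular,
$$\|G\|_{L^2}\le\|G\|_{H_s},\qquad\|G(c\,\cdot)\|^2_{H_{cs}}=c^{-m}\|G\|_{H_s}^2 . \tag{3}$$

The kernel $k_s$ is not integrable, and $H_s$ need not contain any nonzero compactly supported function. Nevertheless, functions can be localized at no cost in norm if $s$ is slightly increased.

Fix a Schwartz probability density $\eta$ with $\eta^\sharp$ supported in $[-\omega_1,\omega_1]^m$. Put $\eta_\varepsilon=\varepsilon^m\eta(\varepsilon\,\cdot)$. For the cubes $Q$ of a grid, put $\chi_Q=\mathbf 1_Q*\eta_\varepsilon$. Then $\chi_Q\ge0$ and $\sum_Q\chi_Q=1$.

**Lemma 2.2.** *Let $G,G_Q\in H_s$, with only finitely many $G_Q$ nonzero. Then*
$$\sum_Q\|\chi_QG\|^2_{H_{s+\varepsilon}}\le\|G\|^2_{H_s},\qquad\Big\|\sum_Q\chi_QG_Q\Big\|^2_{H_{s+\varepsilon}}\le\sum_Q\|G_Q\|^2_{H_s}.$$

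*Proof.* Take optimal decompositions $(h_n)$ and $(h_{Q,n})$ in (2). Multiplication by $\chi_Q$ widens a spectrum by at most $\varepsilon\omega_1\le\varepsilon\omega_n$. Thus $(\chi_Qh_n)_n$ and $(\sum_Q\chi_Qh_{Q,n})_n$ are allowed in (2) for $s+\varepsilon$. Now use $\sum_Q\chi_Q^2\le1$ and $(\sum_Q\chi_Qh_{Q,n})^2\le\sum_Qh_{Q,n}^2$. ∎

## 3 MAIN RESULTS

**Assumption 3.1.** The pairs $(x_i,y_i)\in\mathbb R^m\times\mathbb R$ are i.i.d., and the law $P$ of $x_i$ has a density $p\le\bar p<\infty$. The Borel loss $\ell(t,y)\ge0$ is convex in $t$, its derivative $\ell'$ in $t$ is $L$-Lipschitz, and $\mathbb E\,\ell(0,y)<\infty$.

This covers the square, logistic, Huber and squared hinge losses. We fix $\beta>0$ and put $\bar\ell(x,t)=\mathbb E[\ell(t,y)\mid x]$.

**Main Claim (Theorem 3.6).** Suppose that $V/d\to0$, $A^m/N\to\tau<\infty$ and $\vartheta V/d\to\alpha<\infty$. Then the output weights $\gamma^*$ and the hidden parameter distribution $\lambda_d$ satisfy
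$$\gamma^*\to R[g_{\tau,\alpha}],\qquad\lambda_d\to\exp\Big(\frac{\alpha\beta}2R[g_{\tau,\alpha}]^2\Big)dz,$$
where $g_{\tau,\alpha}$ is the unique solution of (6) below.

### 3.1 Convex Risk Minimization

For a bounded Borel *offset* $\phi:\mathbb R^m\to\mathbb R$, let
$$J_\phi(\gamma;\lambda)=\frac1N\sum_{i=1}^N\ell\big(S_\lambda[\gamma](x_i)+\phi(x_i),y_i\big)+\frac\beta2\|\gamma\|^2_{L^2(\lambda)} .$$
The learning objective is $J:=J_0$. Nonzero offsets are a tool of the analysis. For $\ell=\frac12(t-y)^2$ and $y=f(x)$, the objective $J$ is half that of [SII].

Hidden parameters $\mathbf z=(z_1,\dots,z_d)\in\Theta_A^d$ define $\lambda_d=\frac Vd\sum_j\delta_{z_j}$. Let $\gamma^*$ minimize $J(\cdot\,;\lambda_d)$, and let $J^*(\mathbf z)$ be the minimum. The trained network is $\frac Vd\sum_j\gamma^*(z_j)\sigma_{z_j}$.

Given the data, the *Gibbs law* at inverse temperature $\vartheta\ge0$ is
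$$\pi_\vartheta(d\mathbf z)\propto\exp\big(-\vartheta J^*(\mathbf z)\big)\,d\mathbf z\quad\text{on }\Theta_A^d .$$
For smooth $\sigma$, it is the stationary law of reflected Langevin dynamics on the hidden layer, with the output layer kept optimal. It interpolates between random features ($\vartheta=0$) and global minimization ($\vartheta\to\infty$).

### 3.2 Representation of the Limit

A *configuration* $X=\{(u_i,l_i)\}$ is a finite family of points $u_i\in\mathbb R^m$, each marked with a loss function $l_i$. For a weight $\tau>0$, let
$$W_s(X)=\min_{G\in H_s}\ \tau\sum_il_i(G(u_i))+\frac\beta2\|G\|_{H_s}^2 . \tag{4}$$

**Definition 3.2 (Effective Risk).** For $\tau>0$, let $\Pi_{x,t}$ be a homogeneous Poisson process on $\mathbb R^m$ of intensity $p(x)/\tau$. Its marks are $\ell(t+\cdot\,,y)$, with the labels drawn independently from the conditional law of $y$ given $x$. Define
$$e_\tau(x,t)=\lim_{M\to\infty}\frac{\mathbb E\,W_1(\Pi_{x,t}\cap Q_M)}{M^m},\qquad e_0(x,t)=\min_{v\in\mathbb R}\Big\{p(x)\bar\ell(x,t+v)+\frac\beta2v^2\Big\}. \tag{5}$$

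**Proposition 3.3.** *For almost every $x$, the limit in (5) exists for all $t$. For each $\tau\ge0$, the function $e_\tau(x,\cdot)$ is convex with $Lp(x)$-Lipschitz derivative, and $0\le e_\tau\le p\bar\ell$.*

Put
$$\Gamma_\tau(x,t)=-\beta^{-1}\partial_te_\tau(x,t),\qquad\Psi_\alpha(t)=t\,(e^{\alpha\beta t^2/2}-1).$$
Note that $\Gamma_0(x,t)$ is the minimizer $v$ in (5).

**Proposition 3.4.** *For all $\tau,\alpha\in[0,\infty)$, exactly one function $g=g_{\tau,\alpha}\in p\cdot L^2(P)$ satisfies*
$$g(x)=\Gamma_\tau\big(x,\ S[\Psi_\alpha(R[g])](x)\big)\quad\text{for a.e. }x. \tag{6}$$

For $\alpha=0$ no equation has to be solved, because $g_{\tau,0}(x)=\Gamma_\tau(x,0)$. In particular,
$$g_{0,0}(x)=\operatorname*{arg\,min}_{v\in\mathbb R}\Big\{p(x)\,\mathbb E[\ell(v,y)\mid x]+\frac\beta2v^2\Big\}.$$
For the square loss this is $pf/(\beta+p)$, where $f=\mathbb E[y\mid x]$. For the logistic loss it is the root of $\beta g=p\,\big(\Pr(y=1\mid x)-(1+e^{-g})^{-1}\big)$.

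The first main result concerns networks of infinite width.

**Theorem 3.5.** *Let $A,N\to\infty$ with $A^m/N\to\tau\in[0,\infty)$. Fix an offset $\phi$, let $\gamma_\phi$ minimize $J_\phi(\cdot\,;\mu_A)$, and put $g(x)=\Gamma_\tau(x,\phi(x))$. Then*
$$\|\gamma_\phi-R[g]\|_{L^q(\mu_A)}\to0\quad\text{in probability}$$
*for every $2<q<\infty$, and also for $q=2$ if $\tau=0$. If $\tau>0$, then moreover $\mathbb E\,J_\phi(\gamma_\phi;\mu_A)\to\int e_\tau(x,\phi(x))\,dx$.*

### 3.3 Convergence of Finite Networks in the Joint Limit

The second main result concerns finite networks with trained hidden parameters.

**Theorem 3.6.** *Let $A,N,d\to\infty$ and let $\vartheta$ vary with them, so that*
$$V/d\to0,\qquad A^m/N\to\tau\in[0,\infty),\qquad\vartheta V/d\to\alpha\in[0,\infty).$$
*Suppose that the conditional law $\nu$ of $\mathbf z$ given the data satisfies*
$$\frac Vd\,\mathrm{KL}(\nu\,\|\,\pi_\vartheta)\to0\quad\text{in probability.} \tag{7}$$
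*Put $g=g_{\tau,\alpha}$. Then the following hold in probability.*

1. *$\|\gamma^*-R[g]\|_{L^q(\lambda_d)}\to0$ for every $2<q<\infty$, and also for $q=2$ if $\tau=0$.*
2. *$\lambda_d\to e^{\alpha\beta R[g]^2/2}\,dz$ vaguely.*
3. *$\gamma^*\lambda_d\to R[g]\,e^{\alpha\beta R[g]^2/2}\,dz$ vaguely.*

Condition (7) holds for exact sampling from $\pi_\vartheta$, and it tolerates a diverging relative entropy. When $\alpha=0$, equilibrium need not be approached at all. Indeed, $\mathrm{KL}(\pi_0\|\pi_\vartheta)\le\vartheta N^{-1}\sum_i\ell(0,y_i)$. By the data processing inequality, (7) then holds at arbitrary deterministic times for any Markov process that starts from $\pi_0$ and leaves $\pi_\vartheta$ invariant.

For random features, we have a bound at every finite size.

**Theorem 3.7.** *Let $g=g_{0,0}$, and let $z_1,\dots,z_d$ be i.i.d. uniform on $\Theta_A$, independent of the data. For all $A,N,d$,*
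$$\mathbb E\|\gamma^*-R[g]\|^2_{L^2(\lambda_d)}\le\frac{L\bar p}{\beta}\int_{|\xi|_\infty>\omega_1A}|g^\sharp(\xi)|^2\frac{d\xi}{(2\pi)^m}+\frac{2LB^2\,\mathbb E\ell(0,y)}{\beta^2}\Big(\frac VN+\frac Vd\Big).$$
*Suppose instead, as in [SII], that $\sigma$ is continuous a.e., that $A$ and $N$ are fixed, and that the possibly data-dependent $\lambda_d$ converge weakly to $\mu_A$. Then $\mathbb E\limsup_{d}\|\gamma^*-R[g]\|^2_{L^2(\lambda_d)}$ obeys the same bound without the term $V/d$.*

If $g$ has Sobolev smoothness $r$, then the choice $A=\min(N,d)^{1/(2r+m)}$ gives the rate $\min(N,d)^{-2r/(2r+m)}$.

## 4 SHARP THRESHOLDS FOR RIDGE REGRESSION

In this section $\ell(t,y)=\frac12(t-y)^2$ and $f=\mathbb E[y\mid x]$.

### 4.1 Shrinkage at the Critical Sample Size

**Theorem 4.1.** *We have $\Gamma_\tau(x,t)=\kappa_\tau(p(x))\,(f(x)-t)$, where $\kappa_\tau$ does not depend on the law of the labels and*
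$$\frac p{\beta+p+\tau k_0}\ \le\ \kappa_\tau(p)\ \le\ \frac p{\beta+p+\tau k_0\,\beta/(\beta+p)} .$$

For $\alpha=0$ the limit is therefore $R[\kappa_\tau(p)f]$. A sample of critical size acts as an additional ridge penalty of order $\tau$, even when the labels are noiseless.

### 4.2 A Necessary and Sufficient Condition

Here we also allow $\vartheta=\infty$. This means that $\mathbf z$ is a measurably chosen global minimizer of $J^*$, up to an error of at most $1/d$.

**Theorem 4.2.** *Let $y=f(x)$ with $0\ne f\in L^2(P)$. Let $\mathbf z\sim\pi_\vartheta$, where $A,N,d\to\infty$ and $\vartheta\in[0,\infty]$ varies arbitrarily. The following are equivalent.*

1. *$\lambda_d\to dz$ and $\gamma^*\lambda_d\to R[pf/(\beta+p)]\,dz$, vaguely in probability.*
2. *$V/N+(1+\vartheta)V/d\to0$.*

*Moreover, if $V/d\to0$ and either $V/N\to\infty$ or $\vartheta V/d\to\infty$, then $\mathbb E\,J^*(\mathbf z)\to0$.*

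Statement 1 consists of the hypothesis and the conclusion of [SII]. For global minimizers, they cannot both hold along any joint limit.

### 4.3 Noise on Both Layers

It is suggested in [SII, Section 6.1] that the ridgelet transform describes the Gibbs distribution of mean-field theory. The next result confirms this for $\alpha=0$ and supplies the correction for $\alpha>0$.

**Corollary 4.3.** *Under the scaling of Theorem 3.6, assume also that $V^2/d\to0$ and $\vartheta\to\infty$. Let $(\mathbf z,c)\in\Theta_A^d\times\mathbb R^d$ have density proportional to $\exp(-\vartheta J(c;\lambda_d))$, where $c$ is identified with the function $z_j\mapsto c_j$. Then $\frac Vd\sum_jc_j\delta_{z_j}$ converges vaguely in probability to the limit in Theorem 3.6(3).*

## 5 RELATED WORKS

The closest result is [SII], whose model and transform we use. Its predecessor (Sonoda et al., 2018) treats the continuous population problem for the square loss. We know of no earlier result that identifies the parameter distribution in the joint limit, or that treats either of the critical regimes $\tau>0$ and $\alpha>0$.

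**Ridgelet Analysis.** Sonoda, Ishikawa and Ikeda (2026) describe all solutions of $S[\gamma]=f$ and identify the one of minimum norm. Sonoda et al. (2026) extend reconstruction and finite-width approximation to infinite-dimensional inputs. These results concern the representation of a given function, whereas ours concern parameters fitted to a sample. Benko et al. (2026) study parameter densities under a different, Sobolev-type penalty.

**Random Features.** Rudi and Rosasco (2017), Bach (2017) and Li et al. (2021) bound the number of features needed for prediction or approximation. Theorem 3.7 is a parameter-space relative of such bounds, and it is the elementary part of this paper. Kernel regression with a varying length scale is studied by Beaglehole et al. (2023) and Sanz-Alonso (2026), with emphasis on the risk. Theorem 3.5 identifies the limit of the estimator itself when the length scale matches the sample spacing.

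**Mean-Field Theory.** Gibbs laws arise in the mean-field analysis of noisy training (Mei et al., 2018). The version with an optimized output layer is studied by Takakura and Suzuki (2024) and Wang et al. (2024). The latter also explain that exact optimization of the hidden layer turns the ridge penalty into a squared total variation norm.

The exponential form of the stationary density is familiar from these works. Our comparison of $\pi_\vartheta$ with a product law through a Bregman gap adapts an argument of Nitanda (2024). The new elements are the growing domain, the scale $\vartheta\asymp d/V$, and the ridgelet description of the limit.

**Stochastic Homogenization.** Effective energies defined by large cubes go back to Dal Maso and Modica (1986). Local Poisson approximation at Lebesgue points is used as in Penrose and Yukich (2003). Lemma 2.2 plays the role of the IMS localization formula (Cycon et al., 1987) for our long-range kernel.

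## 6 CONCLUSION

We have shown that the output weights converge to a ridgelet spectrum for all smooth convex losses, up to and including the critical sample size and the critical temperature. For noiseless ridge regression, the limit of [SII] holds exactly below both thresholds.

Our convergence statements hold in probability or in mean, while the limit in $N$ in [SII] is almost sure. We keep their periodic activations and a fixed $\beta$. We prove no rates in the critical regimes, no mixing times, and no statement about noiseless gradient descent.

## A REGULARIZED CONVEX LOSS MINIMIZATION

Let $\mathcal M$ be the Polish space of convex functions $l:\mathbb R\to[0,\infty)$ with $L$-Lipschitz derivative, under locally uniform convergence. From $0\le l(t+v)\le l(t)+l'(t)v+Lv^2/2$ we obtain
$$l'(t)^2\le2L\,l(t),\qquad l(t+v)\le2l(t)+Lv^2 . \tag{8}$$
We use two standard facts. A convex function that has such a quadratic upper bound at every point has an $L$-Lipschitz derivative. The class of these functions is closed under finite pointwise limits, and the derivatives then converge.

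For $t\in\mathbb R^N$, put
$$r_i=-\ell'(t_i,y_i),\qquad\gamma^t(z)=\frac1{\beta N}\sum_ir_i\sigma_z(x_i).$$

**Lemma A.1.** *Let $\|\cdot\|$ be the norm of $L^2(\lambda)$. There is a number $c_t$, independent of $\gamma$ and $\lambda$, such that*
$$0\le J_\phi(\gamma;\lambda)-c_t+\frac\beta2\|\gamma^t\|^2-\frac\beta2\|\gamma-\gamma^t\|^2\le\frac L2\|S_\lambda[\gamma]+\phi-t\|_N^2 . \tag{9}$$
*For every $\gamma$ and $t$, the minimizer $\gamma_{\min}$ of $J_\phi(\cdot\,;\lambda)$ satisfies*
$$\|\gamma_{\min}-\gamma\|^2\le\|\gamma-\gamma^t\|^2+\frac L\beta\|S_\lambda[\gamma]+\phi-t\|_N^2 . \tag{10}$$
*It equals $\gamma^t$ for $t_i=S_\lambda[\gamma_{\min}](x_i)+\phi(x_i)$. For this version, which we always use,*
$$\|\gamma_{\min}\|^2\le\frac2\beta J_\phi(0),\qquad\sup_z|\gamma_{\min}(z)|\le\frac B\beta\sqrt{2LJ_\phi(0)} . \tag{11}$$

Here $J_\phi(0)$ does not depend on $\lambda$, and its mean $\ell_\phi:=\mathbb E\,\ell(\phi(x),y)$ is finite by (8).

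*Proof.* Expand the $i$th loss to first order at $t_i$. The averaged remainder lies between $0$ and the right side of (9). The averaged linear part is $c_t-\beta\langle\gamma^t,\gamma\rangle$, where $c_t=N^{-1}\sum_i[\ell(t_i,y_i)+r_i(t_i-\phi(x_i))]$. Completing the square gives (9).

Strong convexity gives $\frac\beta2\|\gamma_{\min}-\gamma\|^2\le J_\phi(\gamma)-J_\phi(\gamma_{\min})$. Bounding both terms by (9) yields (10). The identity $\gamma_{\min}=\gamma^t$ is the first-order condition. Finally, (11) follows from $J_\phi(\gamma_{\min})\le J_\phi(0)$ and (8). ∎

Let $\rho/V$ be a probability density on $\Theta_A$, and let $\nu_\rho$ be its $d$-fold product. For bounded $\gamma$, independence gives
$$\mathbb E_{\nu_\rho}\|S_{\lambda_d}[\gamma]-t\|_N^2\le\|S_A[\gamma\rho]-t\|_N^2+\frac{B^2V}d\int\gamma^2\rho\,d\mu_A . \tag{12}$$
The next lemma handles dependent hidden parameters.

**Lemma A.2.** *Let $F$ be a bounded Borel map from $\Theta_A$ to a Euclidean space. Let $\nu$ be a law on $\Theta_A^d$, and put $H=1+\mathrm{KL}(\nu\|\nu_\rho)$. Then*
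$$\mathbb E_\nu\Big|\int F\,d\lambda_d-\int F\rho\,d\mu_A\Big|\le2\Big(\frac{VH}d\int|F|^2\rho\,d\mu_A\Big)^{1/2}+\frac{2VH}d\sup|F| .$$

*Proof.* Under $\nu_\rho$, the difference $\Sigma$ inside the norm is a sum of independent centered vectors $\xi_j$. They satisfy $|\xi_j|\le b:=\frac{2V}d\sup|F|$ and $\sum_j\mathbb E|\xi_j|^2\le v:=\frac Vd\int|F|^2\rho\,d\mu_A$.

For independent centered vectors in a Hilbert space, Pinelis and Sakhanenko (1986) proved
$$\mathbb E\cosh(s|\Sigma|)\le\prod_j\mathbb E\big(e^{s|\xi_j|}-s|\xi_j|\big).$$
Hence $\mathbb E_{\nu_\rho}e^{s|\Sigma|}\le2e^{s^2v}$ for $0<s\le1/b$. The entropy inequality $\mathbb E_\nu Y\le\mathrm{KL}(\nu\|\nu_\rho)+\log\mathbb E_{\nu_\rho}e^Y$ now gives $\mathbb E_\nu|\Sigma|\le H/s+sv$. Take $s=\min(1/b,\sqrt{H/v})$. ∎

## B CUTTING AND GLUING

All marks belong to $\mathcal M$. Put $U(X)=\tau\sum_il_i(0)$. Let $G$ be the minimizer in (4), and call $r_i=-l_i'(G(u_i))$ the *residuals*. Comparison with $G=0$, together with (3) and (8), gives
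$$0\le W_s\le U,\qquad\|G\|_{L^2}^2\le2U/\beta,\qquad\tau\sum_ir_i^2\le2LU . \tag{13}$$

For a vector $v$, let $X^v$ be $X$ with the marks $l_i(\cdot+v_i)$. Then
$$0\le W_s(X^v)-W_s(X)+\tau\sum_ir_iv_i\le\frac{\tau L}2\sum_iv_i^2 . \tag{14}$$
The upper bound follows by keeping $G$ fixed. It forces the convex function $v\mapsto W_s(X^v)$ to have gradient $-\tau r$ at $0$, which gives the lower bound.

For a fixed number of points, $W_s$ and the residuals are continuous in the weight, the positions and the marks. To see this, let $\mathbf K=(k_s(u_i-u_j))_{ij}$. Then (4) is the minimization over $w$ of $\tau\sum_il_i((\mathbf K^{1/2}w)_i)+\frac\beta2|w|^2$, which is jointly continuous and $\beta$-strongly convex in $w$.

Define the localized energy
$$\overline W_{s,M}(X)=M^{-m}\int_{\mathbb R^m}W_s\big(X\cap(u+Q_M)\big)\,du\ \le\ U(X).$$
This is the average of $\sum_QW_s(X\cap Q)$ over all translates of the grid of side $M$. Below, $\delta=\delta(\varepsilon,M)$ denotes a number that does not depend on $X$, $s$ or $\tau$, and that tends to $0$ as $M\to\infty$ for each fixed $\varepsilon>0$.

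**Lemma B.1 (Cutting).** *For every configuration, $\overline W_{s+\varepsilon,M}(X)\le W_s(X)+\delta\,U(X)$.*

*Proof.* Let $G$ attain $W_s(X)$, and use $\chi_QG$ as a competitor for $X\cap Q$. For $0\le\chi\le1$, convexity and nonnegativity give $l_i(\chi t)\le l_i(t)+(1-\chi)l_i(0)$. By Lemma 2.2,
$$\sum_QW_{s+\varepsilon}(X\cap Q)\le W_s(X)+\tau\sum_Q\sum_{u_i\in Q}(1-\chi_Q(u_i))\,l_i(0).$$
Averaging over translates of the grid replaces each factor $1-\chi_Q(u_i)$ by $M^{-m}\int_{Q_M}(1-\mathbf 1_{Q_M}*\eta_\varepsilon)$. This tends to $0$ as $M\to\infty$. ∎

**Lemma B.2 (Gluing).** *Let $X$ consist of $N$ i.i.d. marked points whose positions have density at most $\bar p/(\tau N)$. For $M\ge16$,*
$$\mathbb E\,W_{s+\varepsilon}(X)\le\mathbb E\,\overline W_{s,M}(X)+\delta\,\mathbb E\,U(X).$$

*Proof.* Take a grid of side $M'=M-2\sqrt M$. Let $Q^+$ be the cube of side $M$ concentric with $Q$, and let $G_Q$ attain $W_s(X\cap Q^+)$. Use $\sum_Q\chi_QG_Q$ as a competitor. Jensen's inequality and Lemma 2.2 give
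$$W_{s+\varepsilon}(X)\le\sum_QW_s(X\cap Q^+)+\tau\sum_i\sum_{Q:\,u_i\notin Q^+}\chi_Q(u_i)\,l_i(G_Q(u_i)).$$
For every $u$, we have $\sum_{Q:\,u\notin Q^+}\chi_Q(u)\le\delta_1:=\int_{|v|_\infty\ge\sqrt M}\eta_\varepsilon$. By (8), the last double sum, including its factor $\tau$, is at most
$$2\delta_1U(X)+L\delta_1\tau\sum_Q\sum_i\mathbf 1\{u_i\notin Q^+\}\,G_Q(u_i)^2 .$$

When $u_i\notin Q^+$, the function $G_Q$ equals the minimizer computed after deleting point $i$. That minimizer is independent of $u_i$, and by (13) its squared $L^2$ norm is at most $2U(X\cap Q^+)/\beta$. Therefore
$$\mathbb E\,\tau\sum_i\mathbf 1\{u_i\notin Q^+\}\,G_Q(u_i)^2\le\frac{2\bar p}\beta\,\mathbb E\,U(X\cap Q^+).$$

Averaging over translates turns $\sum_QW_s(X\cap Q^+)$ into $(M/M')^m\overline W_{s,M}(X)$, and $\sum_QU(X\cap Q^+)$ into $(M/M')^mU(X)$. The claim follows because $\overline W_{s,M}\le U$, $M/M'\to1$ and $\delta_1\to0$. ∎

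## C PROOFS

We use the Mecke formula (Last and Penrose, 2017): a Poisson process $\Pi$ with intensity measure $\Lambda$ satisfies $\mathbb E\sum_{w\in\Pi}F(w,\Pi)=\int\mathbb EF(w,\Pi\cup\{w\})\,d\Lambda(w)$.

### C.1 Proposition 3.3

For $\tau=0$, the claims are standard properties of the Moreau envelope. Let $\tau>0$. Fix $x$ with $\bar\ell(x,0)<\infty$ and $p(x)>0$; where $p(x)=0$, all energies are zero. Fix $t$, write $\Pi=\Pi_{x,t}$, and put
$$E_{s,M}=E_{s,M}(x,t)=M^{-m}\,\mathbb E\,W_s(\Pi\cap Q_M)\in[0,p\bar\ell].$$

Apply Lemma B.1 to $\Pi\cap Q_{M'}$, and keep only the cubes contained in $Q_{M'}$. This gives $(1-M/M')^mE_{s+\varepsilon,M}\le E_{s,M'}+\delta p\bar\ell$. Letting $M'\to\infty$ and then $M\to\infty$, we get
$$\limsup_ME_{s+\varepsilon,M}\le\liminf_ME_{s,M}. \tag{15}$$

Next let $c>1$ and $X=\Pi\cap Q_M$. Write $cX$ for $X$ with its positions multiplied by $c$. By (3), $W_s(cX)\le c^mW_{cs}(X)$. The configuration $cX$ is Poisson on $Q_{cM}$ with intensity $c^{-m}p/\tau$.

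Add an independent marked process of intensity $(1-c^{-m})p/\tau$, which restores the intensity $p/\tau$. Keep the minimizer for $cX$ as a competitor. By (8) and (13), the new points cost at most
$$(1-c^{-m})\,p\,\big(2\bar\ell\,(cM)^m+2Lp\bar\ell M^m/\beta\big)$$
in expectation. Hence
$$E_{s,cM}\le E_{cs,M}+2(1-c^{-m})(1+Lp/\beta)\,p\bar\ell . \tag{16}$$

Combine (15) with (16) and let $c\downarrow1$. It follows that $E_s:=\lim_ME_{s,M}$ exists. The same two inequalities show that $E_s$ is continuous in $s$. By definition, $e_\tau=E_1$.

Finally, $E_{s,M}(x,\cdot)$ is convex. By (14) with all $v_i$ equal, it has the $Lp$-Lipschitz derivative
$$\partial_tE_{s,M}=-M^{-m}\,\mathbb E\,\tau\sum_{u_i\in\Pi\cap Q_M}r_i . \tag{17}$$
Convexity and the Lipschitz bound pass to the limit. For later use, the facts in Appendix A also give
$$\lim_{\varepsilon\to0}\lim_{M\to\infty}\partial_tE_{1+\varepsilon,M}=\partial_te_\tau,\qquad|\partial_tE_{s,M}|,\ |\partial_te_\tau|\le p\sqrt{2L\bar\ell}. \tag{18}$$
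The last bound holds for $\tau=0$ as well. ∎

### C.2 Proposition 3.4

On $L^2(P)$, define
$$\mathcal E(\phi)=\int e_\tau(x,\phi(x))\,dx,\qquad\mathcal F(v)=\beta\int_\Theta\int_0^{R[pv/\beta](z)}\Psi_\alpha(t)\,dt\,dz .$$
By Proposition 3.3 and (8), $\mathcal E$ is finite and convex. Its gradient $\partial_te_\tau(\cdot,\phi)/p$ is $L$-Lipschitz. Its conjugate $\mathcal E^*$ is therefore proper, lower semicontinuous and strongly convex (Bauschke and Combettes, 2017, Chapter 18).

The map $v\mapsto R[pv/\beta]$ is bounded from $L^2(P)$ to $L^2\cap L^\infty(\Theta)$. The function $\Psi_\alpha$ is nondecreasing and is $O(|t|^3)$ near $0$. So $\mathcal F$ is convex, continuous and Gâteaux differentiable, with
$$\nabla\mathcal F(v)=S[\Psi_\alpha(R[pv/\beta])].$$
This gradient is a bounded function, because $\Psi_\alpha(R[pv/\beta])\in L^1(\Theta)$.

Consequently $\mathcal E^*(-v)+\mathcal F(v)$ has exactly one minimizer. It is characterized by $\nabla\mathcal F(v)\in\partial\mathcal E^*(-v)$, that is, by $-v=\nabla\mathcal E(\nabla\mathcal F(v))$. This is (6) for $g=pv/\beta$. ∎

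### C.3 Theorem 3.5 for $\tau=0$, and Theorem 3.7

Let $g(x)=\Gamma_0(x,\phi(x))$. Pointwise minimality gives
$$\mathbb E\,\ell(g(x)+\phi(x),y)+\frac\beta2\|g\|_{L^2}^2\le\ell_\phi,\qquad\beta g(x)=-p(x)\,\mathbb E[\ell'(g(x)+\phi(x),y)\mid x].$$
We apply (10) with $\gamma=R[g]$ and $t_i=g(x_i)+\phi(x_i)$.

For each $z$, $\gamma^t(z)$ is an average of i.i.d. variables with mean $R[g](z)$. By (8), its variance is at most $2LB^2\ell_\phi/(\beta^2N)$. For $\lambda=\mu_A$, and also for i.i.d. uniform hidden parameters, it follows that
$$\mathbb E\|R[g]-\gamma^t\|^2_{L^2(\lambda)}\le\frac{2LB^2\ell_\phi}{\beta^2}\frac VN .$$

For $\lambda=\mu_A$, the other term in (10) is controlled by (1):
$$\mathbb E\|k_A*g-g\|_N^2\le\bar p\int_{|\xi|_\infty>\omega_1A}|g^\sharp|^2\frac{d\xi}{(2\pi)^m}.$$
This proves Theorem 3.5 for $\tau=0$ and $q=2$. The case $q>2$ follows from (11) and the boundedness of $R[g]$.

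For i.i.d. uniform hidden parameters, (12) adds at most $\frac{B^2V}d\|g\|_{L^2}^2\le\frac{2B^2\ell_\phi}\beta\frac Vd$ to the last display. With $\phi=0$, this is the first claim of Theorem 3.7.

Under the hypotheses of the second claim, $R[g]$, $\gamma^t$ and $z\mapsto\sigma_z(x_i)$ are bounded and continuous a.e. For $R[g]$, continuity at each $z$ with $a\neq0$ follows by dominated convergence. Hence the right side of (10) for $\lambda_d$ converges to its value for $\mu_A$, whose mean was just bounded. ∎

### C.4 Theorem 3.5 for $\tau>0$

Let $X$ have positions $u_i=Ax_i$, marks $l_i=\ell(\phi(x_i)+\cdot\,,y_i)$ and weight $\tau_N=A^m/N$. By (2) and (3),
$$\min J_\phi(\cdot\,;\mu_A)=A^{-m}W_1(X),\qquad A^{-m}\,\mathbb E\,U(X)=\ell_\phi,\qquad\gamma_\phi(z)=\frac1{\beta N}\sum_ir_i\sigma_z(x_i),$$
where $r_i$ are the residuals of $W_1(X)$. By (18), $g\in L^1\cap L^2$.

**Step 1: Convergence of the energy.** Let $\mathcal L_x$ be the conditional law of the mark given $x$. Fix a countable convergence-determining family of bounded continuous functions $h$ on $\mathcal M$, including $h=1$. Almost every $x$ is a Lebesgue point of $p\,\bar\ell(\cdot,\phi)$ and of all the functions $x\mapsto p(x)\int h\,d\mathcal L_x$.

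Fix such an $x$ and a bounded cube. On this cube, the intensity measure of $X-Ax$ is $\tau_N^{-1}p(x+u/A)\,du\,\mathcal L_{x+u/A}(dl)$. It converges weakly to $\tau^{-1}p(x)\,du\,\mathcal L_x(dl)$. The number of points in the cube is binomial, and given this number the points are i.i.d. Thus the restriction of $X-Ax$ converges in law to that of $\Pi_{x,\phi(x)}$.

The mean of $U$ on the cube converges too. So $U$ is uniformly integrable, and hence so is $W_s\le U$. It follows that the integrand in
$$A^{-m}\,\mathbb E\,\overline W_{s,M}(X)=\int M^{-m}\,\mathbb E\,W_s\big(X\cap(Ax+Q_M)\big)\,dx$$
converges a.e. to $E_{s,M}(x,\phi(x))$. It is dominated by the average of $p\,\bar\ell(\cdot,\phi)$ over $x+Q_{M/A}$, and these averages converge in $L^1$. Hence the integrals converge.

Lemmas B.1 and B.2 place all limit points of $A^{-m}\mathbb E\,W_1(X)$ between
$$\int E_{1+\varepsilon,M}(x,\phi(x))\,dx-\delta\ell_\phi\quad\text{and}\quad\int E_{1-\varepsilon,M}(x,\phi(x))\,dx+\delta\ell_\phi .$$
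Let $M\to\infty$ and then $\varepsilon\to0$. Continuity of $E_s$ and dominated convergence prove the last claim of the theorem. They also show that
$$\Delta:=A^{-m}\,\mathbb E\big[W_1(X)-\overline W_{1+\varepsilon,M}(X)\big]\to0 \tag{19}$$
as $N\to\infty$, $M\to\infty$ and $\varepsilon\to0$, in this order.

**Step 2: The residuals are almost local.** Let $\bar r_i$ be the residual of point $i$ in the problem $W_{1+\varepsilon}(X\cap Q)$, averaged uniformly over all translates $Q$ of $Q_M$ that contain $u_i$. It depends only on the points in the *window* $u_i+[-M,M]^m$.

For any $v\in\mathbb R^N$, both sides of (14) and Lemma B.1 give
$$\begin{aligned}\overline W_{1+\varepsilon,M}(X)-\tau_N\sum_i\bar r_iv_i&\le\overline W_{1+\varepsilon,M}(X^v)\le W_1(X^v)+\delta U(X^v)\\&\le W_1(X)-\tau_N\sum_ir_iv_i+\frac{\tau_NL}2\sum_iv_i^2+\delta U(X^v).\end{aligned}$$
These inequalities are deterministic, so we may choose $v_i=\zeta\operatorname{sign}(r_i-\bar r_i)$ with $0<\zeta\le1$. Using (8), we obtain
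$$\mathbb E|r_1-\bar r_1|\le\frac{\Delta+\delta(2\ell_\phi+L)}\zeta+\frac{L\zeta}2 .$$
Since $\zeta$ is arbitrary, $\mathbb E|r_1-\bar r_1|\to0$ in the order of limits of (19). Here and below, iterated limits are understood as upper limits.

**Step 3: The mean of the local residuals.** Let $\tilde r_i$ be $\bar r_i$ clipped to $[-K,K]$ if the window of $i$ contains at most $K$ points, and let $\tilde r_i=0$ otherwise.

By (13) and Jensen's inequality, $\mathbb E\,\bar r_1^2\le2L\ell_\phi$. The expected number of other points in the window is at most $(2M)^m\bar p/\tau_N$. By the Markov and Cauchy–Schwarz inequalities,
$$\mathbb E|\bar r_1-\tilde r_1|\le C_MK^{-1/2}\quad\text{uniformly in }N .$$

Define $\bar r_o$ and $\tilde r_o$ in the same way for an independently marked point added to $\Pi_{x,\phi(x)}$ at the origin. The variable $\tilde r_1$ is a bounded continuous function of the weight and of the configuration in its window. By the local convergence in Step 1, $\mathbb E[\tilde r_1\mid x_1=x]\to\mathbb E\,\tilde r_o$ for $P$-a.e. $x$.

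The Mecke formula, stationarity, (17) and (13) give
$$p(x)\,\mathbb E\,\bar r_o=-\partial_tE_{1+\varepsilon,M}(x,\phi(x)),\qquad\mathbb E\,\bar r_o^2\le2L\bar\ell(x,\phi(x)).$$
By dominated convergence and (18),
$$p(x)\,\mathbb E[\tilde r_1\mid x_1=x]\to\beta g(x)\quad\text{in }L^1(\mathbb R^m)$$
as $N\to\infty$, $K\to\infty$, $M\to\infty$ and $\varepsilon\to0$, in this order.

Put $\tilde\gamma(z)=(\beta N)^{-1}\sum_i\tilde r_i\sigma_z(x_i)$ and
$$D=\frac B{\beta N}\sum_i|r_i-\tilde r_i|+\sup_z\big|\mathbb E\tilde\gamma(z)-R[g](z)\big| .$$
Then $|\gamma_\phi-R[g]|\le D+|\tilde\gamma-\mathbb E\tilde\gamma|$ everywhere. We have shown that $\limsup_N\mathbb ED$ can be made arbitrarily small by the choice of $\varepsilon$, $M$ and $K$.

**Step 4: Concentration.** Replacing one sample affects only its own term in $\tilde\gamma(z)$ and the terms of points in its old or new window. These two windows are covered by $2^{m+1}$ cubes of side $M$. If such a cube contains more than $K$ unchanged points, all of them have $\tilde r_i=0$ before and after the replacement. So at most $2^{m+1}K+1$ terms change, each by at most $2KB/(\beta N)$.

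A function of $N$ independent variables with differences at most $b$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-2\zeta^2/(Nb^2)}$ (McDiarmid, 1989). By Fubini's theorem and $V=O(N)$, for fixed $K$ and $\zeta>0$ there is $c>0$ with
$$\mathbb E\,\mu_A\{|\tilde\gamma-\mathbb E\tilde\gamma|>\zeta\}\le2Ve^{-cN}\to0 .$$

Put $h=\gamma_\phi-R[g]$. Together with Step 3, this shows that $\mu_A\{|h|>\zeta\}\to0$ in probability for every $\zeta>0$. Finally,
$$\int|h|^qd\mu_A\le\zeta^{q-2}\|h\|^2_{L^2(\mu_A)}+\sup|h|^q\,\mu_A\{|h|>\zeta\}.$$
Both norms on the right are bounded in probability by (11). Since $\zeta$ is arbitrary, the theorem follows. ∎

### C.5 Theorem 3.6

All limits and bounds in this proof are in probability. Put $\alpha'=\vartheta V/d$ and choose the offset
$$\phi=S[\Psi_\alpha(R[g])].$$
By (6), $g=\Gamma_\tau(\cdot,\phi)$. Thus Theorem 3.5 gives $\|\gamma_\phi-R[g]\|_{L^q(\mu_A)}\to0$ for the stated exponents. Put $t_i=S_A[\gamma_\phi](x_i)+\phi(x_i)$, so that $\gamma_\phi=\gamma^t$. By (11), $\gamma_\phi$ is bounded in $L^2(\mu_A)$ and uniformly.

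**Step 1: A tilted product law.** Define
$$\rho=Z^{-1}e^{\alpha'\beta\gamma_\phi^2/2},\qquad Z=V^{-1}\int e^{\alpha'\beta\gamma_\phi^2/2}d\mu_A .$$
Then $1\le Z\le1+O(1/V)$, the function $\rho$ is uniformly bounded, and
$$\gamma_\phi(\rho-1)=Z^{-1}\Psi_{\alpha'}(\gamma_\phi)+(Z^{-1}-1)\gamma_\phi .$$
By the Cauchy–Schwarz inequality, the last term has $L^1(\mu_A)$ norm $O(V^{-1/2})$. For bounded arguments,
$$|\Psi_{\alpha'}(u)-\Psi_\alpha(v)|\le C(u^2+v^2)|u-v|+C|\alpha'-\alpha||v|^3.$$
Convergence in $L^3$ and Hölder's inequality now show that $\mathbf 1_{\Theta_A}\gamma_\phi(\rho-1)\to\Psi_\alpha(R[g])$ in $L^1(\Theta)$. By the choice of $\phi$,
$$\|S_A[\gamma_\phi\rho]-t\|_N\to0 . \tag{20}$$

**Step 2: Comparison with the Gibbs law.** Apply (9) with offset zero and the vector $t$. The function $Y(\mathbf z)=J^*(\mathbf z)-c_t+\frac\beta2\|\gamma_\phi\|^2_{L^2(\lambda_d)}$ satisfies
$$\frac\beta2\|\gamma^*-\gamma_\phi\|^2_{L^2(\lambda_d)}\le Y(\mathbf z)\le\frac L2\|S_{\lambda_d}[\gamma_\phi]-t\|_N^2 . \tag{21}$$
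The lower bound uses $\gamma=\gamma^*$, and the upper bound uses the competitor $\gamma=\gamma_\phi$.

By the definition of $\rho$, we have $d\pi_\vartheta/d\nu_\rho=e^{-\vartheta Y}/\mathbb E_{\nu_\rho}e^{-\vartheta Y}$. Since $Y\ge0$, Jensen's inequality bounds this ratio by $\exp(\vartheta\,\mathbb E_{\nu_\rho}Y)$. Moreover, $\mathbb E_{\nu_\rho}Y\to0$ by (21), (12) and (20). Therefore
$$\frac Vd\big(1+\mathrm{KL}(\nu\|\nu_\rho)\big)\le\frac Vd+\frac Vd\mathrm{KL}(\nu\|\pi_\vartheta)+\alpha'\,\mathbb E_{\nu_\rho}Y\to0 .$$
Lemma A.2, applied conditionally on the data, yields
$$\Big|\int F\,d\lambda_d-\int F\rho\,d\mu_A\Big|\to0 \tag{22}$$
for all data-dependent $F$ such that $\sup|F|$ and $\int|F|^2d\mu_A$ stay bounded.

**Step 3: Conclusion.** Take $F(z)=N^{-1/2}\gamma_\phi(z)(\sigma_z(x_i))_{i\le N}$ in (22). With (20) and (21), this gives $\|\gamma^*-\gamma_\phi\|_{L^2(\lambda_d)}\to0$. By (11), the same holds in $L^q(\lambda_d)$ for $2<q<\infty$.

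Next take $F=|\gamma_\phi-R[g]|^q$. Theorem 3.5 gives $\int F\rho\,d\mu_A\to0$, so $\|\gamma_\phi-R[g]\|_{L^q(\lambda_d)}\to0$. This proves assertion 1.

Finally, let $F=h$ be any bounded Borel function with compact support. Since $\rho\to e^{\alpha\beta R[g]^2/2}$ locally in $L^1$, we obtain $\int h\,d\lambda_d\to\int he^{\alpha\beta R[g]^2/2}dz$. This proves assertion 2. For assertion 3, apply the same limit to $hR[g]$ and to $|h|^{3/2}$, and use
$$\Big|\int h(\gamma^*-R[g])\,d\lambda_d\Big|\le\|h\|_{L^{3/2}(\lambda_d)}\|\gamma^*-R[g]\|_{L^3(\lambda_d)}\to0 .\qquad∎$$

### C.6 Theorem 4.1

The cases $\tau=0$ and $p=0$ are immediate. Otherwise, $W_1$ is a quadratic form in $(y_i-t)_i$ whose coefficients depend only on the positions. The labels in $\Pi_{x,t}$ are independent of the positions and have mean $f(x)$. Hence
$$e_\tau(x,t)=\frac\beta2\kappa_\tau(p(x))\,(f(x)-t)^2+e_\tau(x,f(x)),$$
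where $\frac\beta2\kappa_\tau(p)$ is the limit (5) for the constant mark $\frac12(1-\cdot)^2$. The last term vanishes for noiseless labels.

To bound $\kappa_\tau$, write $k=k_1$, $Q=Q_M$ and $b=\tau k_0$. Let $\Xi=\tau\sum_{u_i\in Q}\delta_{u_i}$, whose mean density is $p\mathbf 1_Q$. The Poisson variance formula and $0\le k^\sharp\le1$ give
$$\|k*\mathbf 1_Q\|_{H_1}^2\le M^m,\qquad\mathbb E\|k*(\Xi-p\mathbf 1_Q)\|^2_{H_1}=pbM^m,\qquad\operatorname{Var}\big(k*\Xi(u)\big)\le pb .$$

*Lower bound.* For every real $r$, we have $\frac12(1-G)^2\ge r(1-G)-r^2/2$. Minimizing over $G$ gives
$$W_1\ge(r-r^2/2)\,\Xi(Q)-\frac{r^2}{2\beta}\|k*\Xi\|^2_{H_1}.$$
Thus $\frac\beta2\kappa_\tau\ge p\big[r-\frac{r^2}2(1+(p+b)/\beta)\big]$. The choice $r=\beta/(\beta+p+b)$ proves the lower bound.

*Upper bound.* Use the competitor
$$G=c\,k*\mathbf 1_Q+\frac{c'}b\,k*(\Xi-p\mathbf 1_Q).$$
Then $\mathbb E\|G\|_{H_1}^2\le(c^2+c'^2p/b)M^m$. Adding a point at $u$ increases $G(u)$ by exactly $c'$. By the Mecke formula,
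$$\mathbb E\int(1-G)^2d\Xi\le p\int_Q\big[(1-c'-c\,k*\mathbf 1_Q)^2+c'^2p/b\big]\,du .$$
Since $k^\sharp=1$ near $0$, we have $M^{-m}\|k*\mathbf 1_Q-\mathbf 1_Q\|_{L^2}^2\to0$. Therefore
$$\beta\kappa_\tau\le p(1-c-c')^2+\beta c^2+\frac{p(p+\beta)}b\,c'^2 .$$
The minimum over $c$ and $c'$ is $\big(\frac1p+\frac1\beta+\frac b{p(p+\beta)}\big)^{-1}$, which gives the upper bound. ∎

### C.7 Theorem 4.2

We first prove the final claim. For any law $\nu$, the Gibbs variational principle gives
$$\mathbb E_{\pi_\vartheta}J^*\le\mathbb E_\nu J^*+\vartheta^{-1}\mathrm{KL}(\nu\|\pi_0). \tag{23}$$
The last term is read as zero if $\nu=\pi_0$. For $\vartheta=\infty$ it is replaced by $1/d$.

*Suppose $V/N\to\infty$.* Fix $\tau'>0$ and put $A'=(\tau'N)^{1/m}$, so that eventually $A'\le A$. Take $\nu=\pi_0$. As a competitor, use the minimizer for $\mu_{A'}$, extended by zero. By (12),
$$\mathbb E_{\pi_0}J^*\le\Big(1+\frac{B^2V}{\beta d}\Big)\min J(\cdot\,;\mu_{A'}).$$
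Theorem 3.5 gives $\limsup\mathbb EJ^*\le\frac\beta2\int\kappa_{\tau'}(p)f^2dx$. By Theorem 4.1 and dominated convergence, this tends to $0$ as $\tau'\to\infty$.

*Suppose $\vartheta V/d\to\infty$.* Fix $K>0$ and $h\in C_c(\Theta)$, with support $\Omega$. Let $\rho=(1+K\mathbf 1_\Omega)/(1+K|\Omega|/V)$. For large $A$,
$$\mathrm{KL}(\nu_\rho\|\pi_0)\le\frac dV|\Omega|(1+K)\log(1+K).$$
Take $\nu=\nu_\rho$ in (23), and use the competitor $h/\rho$ in (12). This gives
$$\limsup\mathbb EJ^*\le\frac12\|f-S[h]\|^2_{L^2(P)}+\frac{\beta\|h\|_{L^2}^2}{2(1+K)} .$$
The functions $S[h]$ are dense in $L^2(P)$. Indeed, a function $v$ orthogonal to all of them has $R[pv]=0$, and so $pv=0$. Hence the right side can be made arbitrarily small. This proves the final claim.

Statement 2 implies statement 1 by Theorem 3.6. Conversely, assume statement 1. The mass that $\lambda_d$ gives to a box is an integer multiple of $V/d$, and it converges in probability to the volume of the box. Since boxes can be arbitrarily small, $V/d\to0$.

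Pass to any subsequence along which $A^m/N\to\tau$ and $\vartheta V/d\to\alpha$ in $[0,\infty]$. If either limit is infinite, then for $h\in C_c(\Theta)$,
$$\Big|\int h\gamma^*d\lambda_d\Big|\le\|h\|_{L^2(\lambda_d)}\sqrt{2J^*/\beta}\to0\quad\text{in probability.}$$
This contradicts $R[pf/(\beta+p)]\ne0$.

So both limits are finite, and Theorem 3.6 applies. We have $g_{\tau,\alpha}\ne0$, since otherwise (6) would give $\kappa_\tau(p)f=0$. Thus $\lambda_d\to dz$ forces $\alpha=0$. Injectivity of $R$ then gives $\kappa_\tau(p)f=pf/(\beta+p)$, and the upper bound in Theorem 4.1 forces $\tau=0$. ∎

### C.8 Corollary 4.3

Regard $\Phi=S_{\lambda_d}$ as a map from $L^2(\lambda_d)$ to $(\mathbb R^N,\|\cdot\|_N)$. Then
$$J(c;\lambda_d)=J^*(\mathbf z)+\tfrac12\big\langle c-\gamma^*,(\beta+\Phi^*\Phi)(c-\gamma^*)\big\rangle_{L^2(\lambda_d)} .$$
Integrating out $c$ shows that the law $\nu$ of $\mathbf z$ satisfies $d\nu/d\pi_\vartheta\propto\det(I+\Phi^*\Phi/\beta)^{-1/2}$. Moreover,
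$$0\le\log\det(I+\Phi^*\Phi/\beta)\le\operatorname{tr}(\Phi^*\Phi)/\beta\le B^2V/\beta .$$
Hence $\mathrm{KL}(\nu\|\pi_\vartheta)\le B^2V/(2\beta)$, and (7) follows from $V^2/d\to0$.

Given $\mathbf z$ and the data, $\int h(c-\gamma^*)\,d\lambda_d$ is a centered Gaussian variable of variance at most $\|h\|^2_{L^2(\lambda_d)}/(\vartheta\beta)$. For $h\in C_c(\Theta)$, this variance tends to $0$ in probability by Theorem 3.6(2). Theorem 3.6(3) completes the proof. ∎
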